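# A Short Proof of Finite-Time Decoupling for Coalitional $H_\infty$ Consensus Games, with a Corrected Gain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the theorem of Ren, Liang, Lv and Duan that a signum-based distributed algorithm recovers the min-max strategies of a coalitional leader-following game after an explicit finite time. The graph is undirected and connected, and the neighbor errors have bounded derivatives. We give a short, self-contained proof for the same algorithm and the same time bound. The generalized inverse of the Laplacian and the lower bound on its second eigenvalue are replaced by one inequality, obtained by ranking the agents' errors. The printed gain rule needs a correction: two examples show that the theorem is false if each agent applies the rule to its own data alone, or if the graph weights are unrestricted. Our gain condition covers arbitrary positive edge weights. For unit edge weights and pinning gains at most one, it follows from the printed rule read with network-wide maxima, and it lowers the required consensus gain from order $N^4$ to order $N^2$ for $N$ agents.

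**Index Terms**—multi-agent systems, min-max game, dynamic average consensus, finite-time convergence.

## I. Introduction

In leader-following consensus, a group of agents must track a leader while exchanging information only with their neighbors. When hostile inputs act on the agents, a robust controller can be designed through a zero-sum game between the controls and the attacks [2]. With a single cost for the whole network, however, the optimal input of one agent generally depends on the errors of all the others.

Ren, Liang, Lv and Duan [1] address this difficulty in two steps. They choose cost weights for which the generalized algebraic Riccati equation (GARE) splits into local equations. They then recover the coupled strategies by dynamic average consensus. Their main convergence result [1, Theorem 3] states that every agent's output is exact after an explicit time $t^*$. That theorem is the subject of this paper.

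### A. Related Works

Globally optimal leader-following control with topology-free design equations is studied in [3]. For finite-time average tracking, Chen, Cao and Ren [4] apply a signum to the difference across each edge. The quantity dissipated by such a protocol is the total variation of the error over the graph; see also [5]. Signum estimators that need no special initialization are developed in [6] and surveyed in [7].

The estimator of [1] applies the signum to the Laplacian $Le$ of the error $e$, so it dissipates $\|Le\|_1$. To compare this with the drift of the signals, the proof in [1] factors the centering matrix as $LL^\dagger$, a device also used in [8]. It then bounds $\|L^\dagger\|_\infty$ through the second eigenvalue $\lambda_2(L)$, and bounds $\lambda_2(L)$ from below by the eigenvalue–diameter inequality (see [9]). We know of no other proof of the theorem.

We keep from [1] the two stages of convergence, the squared error as Lyapunov function, and the final linear algebra. The change is in the comparison step, where we bound the total variation directly by $\|Le\|_1$. The resulting estimate of $e$ also follows from the classical fact that no edge of an electrical network carries more than the total injected current (see [10] for background), and we do not claim it as a new graph inequality.

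### B. Contributions

1) Finite-time decoupling is proved with the time bound of [1], for arbitrary initial states and positive edge weights, under the explicit gain condition (9). The key estimate is a single chain of inequalities. No generalized inverse or lower bound on $\lambda_2(L)$ is used.

2) For unit edge weights and pinning gains at most $\bar N^3$, where $\bar N\ge N$ is the known size bound, the gain rule of [1] implies (9) when it is read with network-wide maxima. If the pinning gains are at most one, its factor $\bar N^4/2$ can be replaced by $N^2$.

3) The literal statement of [1, Theorem 3] is shown to be false. Neither of the two maxima can simply be dropped, and no rule that ignores the weights works for all weighted graphs.

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Write $a$ for the smallest positive weight and $d_i=\sum_ja_{ij}$ for the degrees. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and it satisfies

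$$x^TLy=\sum_{i<j}a_{ij}(x_i-x_j)(y_i-y_j).\tag{1}$$

Thus $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Let $\lambda_2$ be its smallest positive eigenvalue. Expansion in orthonormal eigenvectors gives

$$\|Le\|_1\ge\|Le\|_2\ge\lambda_2\|e\|_2\qquad\text{whenever }\mathbf 1^Te=0.\tag{2}$$

### B. Problem Formulation

The agents obey $\dot x_i=Ax_i+Bu_i+Dw_i$, with controls $u_i\in\mathbb R^{m_1}$ and attacks $w_i\in\mathbb R^{m_2}$. The leader obeys $\dot x_0=Ax_0$. Given pinning gains $g_i\ge0$, the neighbor errors are

$$\delta_i=\sum_ja_{ij}(x_i-x_j)+g_i(x_i-x_0).$$

Put $H=L+\operatorname{diag}\{g_i\}$, and let $H_i$ be its $i$th row. The stacked error satisfies

$$\dot\delta=(I\otimes A)\delta+(H\otimes B)u+(H\otimes D)w.\tag{3}$$

The following assumptions collect Assumptions 1–4 of [1].

**Assumption 1.** The pair $(A,B)$ is controllable, $\mathcal G$ is undirected and connected, and some $g_i$ is positive.

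**Assumption 2.** The size $N$, a bound $\bar N\ge N$ and the row $H_i$ are available to agent $i$.

**Assumption 3.** There are constants $\eta_i>0$ such that $\|\dot\delta_i\|_2\le\eta_i$ almost everywhere.

By (1) and Assumption 1, $H$ is positive definite. Introduce the inputs $\mu=(H\otimes I)u$ and $\nu=(H\otimes I)w$. With the weights chosen in [1], the cost of the game is

$$J=\frac12\int_0^\infty\ell\,dt,\qquad \ell=\sum_i\left(\delta_i^TQ_i\delta_i+\|\mu_i\|_{R_i}^2-\gamma_i^2\|\nu_i\|_2^2\right),\tag{4}$$

where $Q_i\ge0$, $R_i>0$, $\gamma_i>0$ and $\|y\|_R^2=y^TRy$.

**Problem 1.** Find the strategies with which $u$ minimizes and $w$ maximizes $J$, and let each agent compute its own components through communication with its neighbors.

## III. The Global Coalitional Min-Max Strategies

As in [1], suppose that $P_i>0$ solves the local GARE

$$P_iA+A^TP_i+Q_i-P_iBR_i^{-1}B^TP_i+\gamma_i^{-2}P_iDD^TP_i=0.\tag{5}$$

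Set $K_i=R_i^{-1}B^TP_i$ and $F_i=\gamma_i^{-2}D^TP_i$; the latter is called $L_i$ in [1]. Define the feedback strategies $u^*$ and $w^*$ by

$$(H_i\otimes I)u^*=-K_i\delta_i,\qquad (H_i\otimes I)w^*=F_i\delta_i,\qquad i=1,\dots,N.\tag{6}$$

These are the strategies of [1, Theorem 2]. For completeness we verify their optimality by the standard completion of squares [2]. Section IV uses only their definition (6).

**Theorem 1.** Let Assumption 1 hold, and let each $A-BK_i+DF_i$ be Hurwitz. Then
$$J(u^*,w)\le J(u^*,w^*)\le J(u,w^*)$$
for all deviations $u$ and $w$ under which the inputs and the error are square integrable.

*Proof.* In the new inputs, (3) reads $\dot\delta_i=A\delta_i+B\mu_i+D\nu_i$. For $V=\frac12\sum_i\delta_i^TP_i\delta_i$, equation (5) gives

$$2\dot V+\ell=\sum_i\|\mu_i+K_i\delta_i\|_{R_i}^2-\sum_i\gamma_i^2\|\nu_i-F_i\delta_i\|_2^2.\tag{7}$$

The first sum vanishes under $u^*$, and the second under $w^*$. In each of the three plays, $\delta$ and $\dot\delta$ are square integrable, so $\delta(t)\to0$. Integrating (7) proves the claim, with $J(u^*,w^*)=V(\delta(0))$. ∎

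## IV. Distributed Implementation of the Strategies

### A. Two Elementary Lemmas

The first lemma replaces the generalized-inverse argument.

**Lemma 1.** If $\mathbf 1^Te=0$, then $\|e\|_\infty\le\dfrac{N-1}{2a}\|Le\|_1$.

*Proof.* Rank the nodes from $1$ to $N$ in increasing order of $e_i$, breaking ties arbitrarily. Let $r_i$ be the rank of node $i$ minus $(N+1)/2$. Then $|r_i|\le(N-1)/2$ and $(r_i-r_j)(e_i-e_j)\ge|e_i-e_j|$. By (1),

$$\frac{N-1}{2}\|Le\|_1\ \ge\ r^TLe\ \ge\ \sum_{i<j}a_{ij}|e_i-e_j|\ \ge\ a\left(\max_ie_i-\min_ie_i\right)\ \ge\ a\|e\|_\infty.$$

The third inequality keeps only the edges of a path from a largest entry to a smallest one. The last holds because $\min_ie_i\le0\le\max_ie_i$. ∎

The second is the usual reaching argument of sliding-mode control.

**Lemma 2.** Let $y$ be locally absolutely continuous, and suppose that $y^T\dot y\le-k\|y\|_2$ for almost all $t\ge t_0$, where $k>0$. Then $y(t)=0$ for all $t\ge t_0+\|y(t_0)\|_2/k$.

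*Proof.* The function $\|y\|_2^2$ is nonincreasing, and $\|y\|_2$ decreases at rate at least $k$ while it is positive. ∎

### B. Finite-Time Decoupling

We recall the algorithm of [1]. Its second internal state is renamed $z_i$ to distinguish it from the attack.

**Algorithm 1** (agent $i$, with arbitrary $v_i(0)$ and $z_i(0)$).

1. Form $T_i=H_i^TH_i$, $\;U_i=-(H_i^T\otimes I)K_i\delta_i$ and $W_i=(H_i^T\otimes I)F_i\delta_i$. Stack the upper-triangular entries of $T_i$ and the entries of $U_i$ and $W_i$ into a vector $\psi_i$.

2. With the signum taken entrywise, run
$$\begin{aligned}\dot v_i&=-\beta_i\operatorname{sgn}\Big(v_i-\sum_ja_{ij}(z_i-z_j)\Big),\\ \dot z_i&=-\alpha_i\operatorname{sgn}\Big(\sum_ja_{ij}(X_i-X_j)\Big),\qquad X_i=v_i+\psi_i.\end{aligned}\tag{8}$$

3. Unstack $X_i$ into a symmetric matrix $\hat T_i$ and vectors $\hat U_i,\hat W_i$. When $\hat T_i$ is invertible, output the $i$th block $\hat u_i$ of $(\hat T_i\otimes I)^{-1}\hat U_i$ and the $i$th block $\hat w_i$ of $(\hat T_i\otimes I)^{-1}\hat W_i$.

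A solution is a locally absolutely continuous function satisfying (8) almost everywhere, where $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions.

Define the average and the two errors by

$$\bar\psi=\frac1N\sum_i\psi_i,\qquad \tilde v=v-(L\otimes I)z,\qquad \tilde X=X-\mathbf 1\otimes\bar\psi.$$

Let $c=\max_i\eta_i\max\{\|K_i\|_2,\|F_i\|_2\}$, and let $h=\max_j(2d_j+g_j)$ be the largest absolute column sum of $H$.

**Theorem 2.** Let Assumptions 1–3 hold, and suppose that for every $i$

$$\alpha_i\ge1+\frac{(N-1)hc}{2a},\qquad \beta_i\ge1+\sum_ja_{ij}(\alpha_i+\alpha_j).\tag{9}$$

Then, along every solution, each $\hat T_i$ is invertible and $\hat u_i=u_i^*$, $\hat w_i=w_i^*$ for all

$$t\ge t^*=t_1+\frac{\|\tilde X(t_1)\|_2}{\lambda_2},\qquad\text{where } t_1=\|\tilde v(0)\|_2.\tag{10}$$

*Proof.* **Part 1: the estimates reach the average.** System (8) treats the coordinates of $\psi_i$ separately. Fix one coordinate, and in this part let $v,z,X,\psi\in\mathbb R^N$ list its values at the $N$ agents. The corresponding parts of $\tilde v$ and $\tilde X$ are $s=v-Lz$ and $e=X-\bar\psi\mathbf 1$.

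Since $|\dot z_j|\le\alpha_j$, condition (9) gives $|(L\dot z)_i|\le\beta_i-1$. Hence

$$s_i\dot s_i=-\beta_i|s_i|-s_i(L\dot z)_i\le-|s_i|,$$

and Lemma 2 gives $s=0$ for $t\ge t_1$. From then on $e=Lz+\psi-\bar\psi\mathbf 1$, so $\mathbf 1^Te=0$. Also $LX=Le$.

Either $\psi$ is constant, or there is an index $j$ such that each $\psi_i$ is $H_{ij}$ times an entry of $-K_i\delta_i$ or $F_i\delta_i$. In both cases $\|\dot\psi\|_1\le hc$. For almost all $t\ge t_1$, Lemma 1, (9) and (2) now give

$$\begin{aligned}e^T\dot e&=(Le)^T\dot z+e^T\dot\psi\\&\le-\big(\min_i\alpha_i\big)\|Le\|_1+hc\|e\|_\infty\\&\le-\|Le\|_1\le-\lambda_2\|e\|_2.\end{aligned}$$

Since $\|e(t_1)\|_2\le\|\tilde X(t_1)\|_2$, Lemma 2 gives $e=0$ for $t\ge t^*$.

**Part 2: the average determines the strategies.** By (6), $U_j=(T_j\otimes I)u^*$ and $W_j=(T_j\otimes I)w^*$ for every $j$. For $t\ge t^*$, averaging over $j$ and using Part 1 yields

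$$\hat U_i=(\hat T_i\otimes I)u^*,\qquad \hat W_i=(\hat T_i\otimes I)w^*,\qquad \hat T_i=H^TH/N.$$

The last matrix is invertible, which completes the proof. ∎

### C. The Original Gain Rule

Theorem 3 of [1] asserts the conclusion of Theorem 2, with the same $t^*$, under the rule

$$\alpha_i\ge1+\frac{\bar N^4}{2}\,\eta_i\|[K_i\ F_i]\|_2,\qquad \beta_i>2\bar N\alpha_i.\tag{11}$$

Its proof bounds $\|L\|_1$ by $2N-2$ and uses $\lambda_2\ge4/N^2$, which are estimates for unit edge weights. It also lets the constants of agent $i$ bound terms contributed by other agents. The next result makes these conventions explicit.

**Corollary 1.** Let Assumptions 1–3 hold, with unit edge weights and all $g_i\le\bar N^3$. The conclusion of Theorem 2 holds if

$$\alpha_i\ge1+\frac{\bar N^4}{2}\max_j\eta_j\|[K_j\ F_j]\|_2,\qquad \beta_i>2\bar N\max_j\alpha_j.\tag{12}$$

In particular, it holds under (11) when the $\alpha_i$ are equal. If all $g_i\le1$, the factor $\bar N^4/2$ in (12) can be replaced by $N^2$.

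*Proof.* The norm of a block matrix is at least that of each block, so the first maximum in (12) is at least $c$. We have $a=1$ and

$$(N-1)h\le2(\bar N-1)^2+(\bar N-1)\bar N^3\le\bar N^4.$$

If all $g_i\le1$, then $(N-1)h\le(N-1)(2N-1)\le2N^2$. Finally, because $\alpha_j\ge1$,

$$1+\sum_ja_{ij}(\alpha_i+\alpha_j)\le1+2(N-1)\max_j\alpha_j\le2\bar N\max_j\alpha_j.$$

Thus (9) holds. ∎

**Remark 1.** The simulation in [1] gives all agents the same gains, and in that case (11) and (12) coincide. As in [1], Assumption 3 is a hypothesis on the trajectory. The proof does not depend on which inputs produce that trajectory.

## V. Examples

The following examples show why (11) must be corrected. They play no part in the proof above.

### A. Model

Take scalar agents with $A=0$, $B=D=1$, $Q_i=3/4$, $R_i=1$ and $\gamma_i=2$. Then $P_i=K_i=1$ and $F_i=1/4$. Let the graph be the path $1-2-3-4$, with $\bar N=4$, all edge weights equal to $k$, $g_1=k$ and $g_2=g_3=g_4=0$. Since $\dot\delta=H(u+w)$, a suitable attack produces any prescribed Lipschitz error $\delta$.

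A coordinate of (8) with constant $\psi$ can be kept at rest at its exact value: choose $v=\bar\psi\mathbf 1-\psi$, which has zero sum, and choose $z$ with $Lz=v$. We do this for the coordinates of $T_i$, so that $\hat T_i=H^2/4$ at all times.

### B. Counterexamples

**Example 1 (finite-time convergence fails).** Let $\delta=(\eta_1\sin t,0,0,0)^T$ and $\eta_2=\eta_3=\eta_4=1$. Since $H\mathbf 1=(k,0,0,0)^T$, we have $u_4^*=-(\eta_1/k)\sin t$.

If the entries of $\hat U_4$ move at speed at most $b$, then $|\dot{\hat u}_4|\le Cb/k^2$ for an absolute constant $C$. Equality of $\hat u_4$ and $u_4^*$ on a half-line therefore requires

$$k\eta_1\le Cb.\tag{13}$$

As $\psi_4$ is constant, we may always take $b=\beta_4$. There are three consequences.

- For $k=1$, rule (11) allows $\beta_4$ to be independent of $\eta_1$. Then (13) fails for large $\eta_1$.
- Correcting only the rule for $\beta_i$, as in (12), is not enough. For $k=1$, the first step of Part 1 then gives $v_4=z_4-z_3$ after time $t_1$, so we may take $b=\alpha_3+\alpha_4$. This too can be independent of $\eta_1$.
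- For any gains chosen independently of the weights, (13) fails for large $k$.

**Example 2 (the time bound fails).** Here the first condition of (12) holds, and only the rule for $\beta_i$ is taken from (11). Let $k=1$ and $\delta\equiv0$, so that $u^*=0$. Choose

$$\alpha=(2,15,15,2),\qquad \beta=(17,121,121,17),$$

and take the $\eta_i$ equal and small enough for (11).

Keep every coordinate at rest except the first entry of the block $U_i$, where $\psi=0$. Let $q=(2,-15,15,-2)^T$, so that

$$Lq=(17,-47,47,-17)^T,\qquad L^2q=(64,-158,158,-64)^T.$$

For $0\le t\le\sqrt2$, set

$$v=X=(t-\sqrt2)Lq,\qquad z=(t-\sqrt2)q+(3,2,1,0)^T.$$

Then $s=v-Lz=(-1,0,0,1)^T$. The first equation of (8) holds, because $\dot v_1=\beta_1$, $\dot v_4=-\beta_4$ and $|\dot v_2|=|\dot v_3|\le121$. The second holds because $|q_i|=\alpha_i$ and, for $t<\sqrt2$, the signs of $LX$ are opposite to those of $q$.

For this solution $t_1=\sqrt2$ and $\tilde X(t_1)=0$, so $t^*=\sqrt2$. Continue it past $t^*$ with the other coordinates at rest. By continuity, $s_1$ stays negative for a short time, during which $X_1=17(t-t^*)$. Hence, just after $t^*$,

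$$\hat u_1=4(H^{-2})_{11}X_1>0=u_1^*.$$

## VI. Conclusion

Under Assumptions 1–3 and the gain condition (9), the algorithm of [1] recovers the coalitional min-max strategies by the time stated there. The proof rests on pairing $Le$ with the ranking of $e$, which shows directly that the signum feedback dominates the drift of the signals. For unit edge weights and pinning gains at most one, a consensus gain of order $N^2$ suffices. The examples show that an agent's gains must in general reflect the bounds and gains of other agents. Whether these can be learned online while keeping an explicit convergence time is a question for further work.
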